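\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}

\title{A Kraft Inequality for Stochastic Quantization and the Asymptotic Training Time of Federated Edge Learning with Stateless Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The training time of quantized federated edge learning (FEEL) depends on how the bits of a stochastic quantizer trade against its variance. This paper characterizes the trade-off for arbitrary gradient structure. We consider unbiased quantizers with shared randomness and variable-length messages. If such a quantizer has expected length $\ell(x)$ and variance $v(x)$ at input $x$, then $c=\ell\ln2+v/2$ satisfies the Kraft-type inequality $\int\sup_x e^{-c(x)}\phi(y-x)\,dy\le1$, where $\phi$ is the standard Gaussian density. Conversely, every function satisfying this inequality is attained, at all inputs at once, within a factor arbitrarily close to four and a dimension-free additive constant. It follows that, for budgets of $r$ bits above an absolute constant, one plus the least variance on any subset of the unit ball is of order $1+\omega^2/r$, where $\omega$ is the Gaussian width of the subset. We then study FEEL with regular, smooth and strongly convex losses, and with devices that retain no private information between rounds. In fixed dimension, as the number of rounds grows, we determine the local minimax optimality gap of every learning task within a factor of 15 at such budgets. The lower bound covers biased and interactive schemes. This gives the asymptotic training time up to an absolute constant, together with a bit and bandwidth allocation that attains it.
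\end{abstract}

\section{Introduction}

In \textit{federated edge learning} (FEEL), wireless devices repeatedly compute stochastic gradients and upload them to a server. The training time is the number of rounds multiplied by the duration of a round. Quantization shortens each round, but it adds noise, so more rounds are needed.

Liu \textit{et al.}~\cite{Liu} optimized this trade-off for the QSGD quantizer~\cite{QSGD}. With $q$ levels, $K$ devices and $d$ parameters, their convergence bound contains the factor $1+\sqrt d/(qK)$. They found the bound too loose for resource allocation. They therefore assumed that the true optimality gap has the same algebraic form, and fitted its coefficients to pilot runs. They also reported that the effect of quantization varies strongly with the sparsity structure of the gradients, and left the explanation open.

The fitted coefficients and the unexplained dependence both come from a missing quantity: a measure of how many bits the gradients of a particular task need. We study the following question: for a given learning task, what is the best \textbf{trade-off between rounds and bits over all quantizers}, and which property of the gradients determines it?

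\subsection{Related work}

\subsubsection{Rounds and time for given compressors}
The work in \cite{Liu} tunes one family of quantizers. The works in \cite{He,Tyurin} give optimal round or time complexities, within restricted classes of algorithms, when a compressor is described by its variance parameter. They do not determine which variance a bit budget allows for a given gradient structure.

\subsubsection{Optimal quantization of particular gradient classes}
The Euclidean ball is well understood \cite{Suresh,vqSGD,Safaryan,Albasyoni}. The closest results are those of Mayekar and Tyagi~\cite{MT} and Acharya \textit{et al.}~\cite{ACMT}. They treat $\ell_p$ geometries with fixed-length messages, and leave logarithmic gaps in some regimes. The schemes in \cite{Wangni,ATOMO} exploit sparsity or low rank, and are optimal among methods that subsample a given decomposition. To our knowledge, no characterization was available for a general set or distribution of gradients.

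\subsubsection{Coding and Gaussian geometry}
Our Kraft integral is a weighted Shtarkov integral~\cite{Shtarkov}. Its unweighted form is the Wills functional~\cite{Vitale}, which Mourtada~\cite{Mourtada} related to the minimax regret of Gaussian universal coding and to metric complexity. We show that it also governs unbiased quantization.

Several ingredients of the proofs are known. We use exact channel simulation~\cite{LiElGamal} and successive one-bit measurements~\cite{Plan,Baraniuk}. We remove bias by random truncation~\cite{Rhee}, which was applied to gradient compression in \cite{Zukerman}. Our telescoping estimate is a penalized form of the relation between Gaussian width and least-squares errors at different noise levels \cite{Chatterjee,Pathak,Zadik}. The lower bound on rounds follows the Fisher information method of Barnes, Han and \"Ozg\"ur~\cite{Barnes}.

\subsection{Our contribution}

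All achievability results use shared randomness and count expected message length.
\begin{itemize}
\item \textbf{A characterization of stochastic quantizers:} One inequality decides which length-plus-variance profiles an unbiased quantizer can have, up to a factor arbitrarily close to four and an additive constant (Theorem~\ref{thm:kraft}). The result is nonasymptotic and holds in every dimension. For convex profiles, we also give a quantizer that needs two proximal evaluations on average, at the price of larger constants and an additional length term (Theorem~\ref{thm:fast}).
\item \textbf{The effect of gradient structure:} On any subset of the unit ball, the squared Gaussian width takes the place of the dimension (Corollary~\ref{cor:set}). This answers the sparsity question of \cite{Liu} for the best unbiased quantizer.
\item \textbf{Rounds and time for each task:} Under Assumption~\ref{as:loss}, for stateless devices and bit budgets above an absolute constant, we determine the asymptotic local minimax gap within a factor of 15 (Theorem~\ref{thm:rounds}). Minimizing the asymptotic training time then reduces, up to an absolute constant, to a convex bandwidth allocation problem (Theorem~\ref{thm:time}).
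\end{itemize}

\subsection{Organization and notations}

\textit{Organization}: Section~\ref{sec:model} gives the model. Section~\ref{sec:analysis} analyzes bits, variance and rounds, and Section~\ref{sec:time} minimizes the training time. Section~\ref{sec:examples} evaluates the bounds for several gradient structures, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\textit{Notations}: $\|\cdot\|$ is the Euclidean or operator norm. $G\sim\mathcal N(0,\mathbf I_d)$ has density $\phi$. Relative entropy $D(\cdot\|\cdot)$ is in nats. $A\asymp B$ means that $A/B$ lies between two positive absolute constants. All sets and maps are Borel.

\section{System model}\label{sec:model}

\subsection{Federated learning}

A task is a tuple $P=(P_1,\dots,P_K)$ of distributions on a sample space $\mathcal Z$. In each round, device $k$ draws an independent sample $z\sim P_k$, which may be a whole mini-batch. The goal is to minimize
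\[
F(\w)=\frac1K\sum_{k=1}^KF_k(\w),\qquad F_k(\w)=\E_{z\sim P_k}f(\w;z),
\]
over $\w\in\R^d$. The loss $f$ is known and $P$ is unknown.

A \textit{stateless scheme} runs for $N$ rounds. In each round, every device sends a binary message. The message may be any randomized function of the device's current sample, the shared randomness and all earlier messages. Given the last two, it belongs to a prefix-free set. The server finally outputs $\hat\w$, and we write
\[
\gap_N(P)=\E F(\hat\w)-\min F .
\]
The scheme has \textit{rates} $(r_1,\dots,r_K)$ on $P$ if device $k$ sends at most $Nr_k$ bits in expectation.

Stateless schemes include the method of \cite{Liu}, biased and adaptive quantizers, and arbitrary server updates. They exclude the storage of past samples or residuals on a device, as in error feedback.

\subsection{Stochastic quantization}

A \textit{quantizer} on a nonempty set $\cG\subseteq\R^d$ uses a shared random variable $U$. A randomized encoder maps $(x,U)$ to a string $M$ in a prefix-free set $\mathcal C(U)$. The decoder outputs $\cQ(x)=\mathrm{dec}(M,U)$. The quantizer is \textit{unbiased} if $\E\cQ(x)=x$ for all $x\in\cG$. Its length and variance profiles are
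\[
\ell(x)=\E|M|,\qquad v(x)=\E\|\cQ(x)-x\|^2 .
\]
Let $V(\cG,r)$ be the infimum of $\sup_{\cG}v$ over unbiased quantizers with $\sup_{\cG}\ell\le r$.

\subsection{Wireless transmission model}

As in \cite{Liu}, the downlink delay is neglected, and device $k$ needs time $\tau_k>0$ to process a sample. It receives bandwidth $b_k$, where $\sum_kb_k=B_0$, and has the ergodic rate
\[
R_k(b_k)=\E_{h_k}\Big[b_k\log_2\Big(1+\frac{p_k|h_k|^2}{b_kN_0}\Big)\Big].
\]
Here $p_k$ is the transmit power, $h_k$ the fading coefficient and $N_0$ the noise density. The function $R_k$ is increasing and concave, with $R_k(0)=0$. We use the training time of \cite{Liu}, with each message charged its average length:
\begin{equation}\label{eq:time}
T=NT_d,\qquad T_d=\max_k\Big(\tau_k+\frac{r_k}{R_k(b_k)}\Big).
\end{equation}

\section{Training time analysis}\label{sec:analysis}

\subsection{Bits and variance}

For $c:\cG\to[0,\infty]$, define the \textit{Kraft integral}
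\begin{equation}\label{eq:Z}
Z(c)=\int_{\R^d}\sup_{x\in\cG}e^{-c(x)}\phi(y-x)\,dy .
\end{equation}

\begin{theorem}[Kraft inequality]\label{thm:kraft}
Let $\cG\subseteq\R^d$ be nonempty.

(a) Every unbiased quantizer on $\cG$ satisfies
\[
Z(\ell\ln2+v/2)\le1 .
\]

(b) Let $c:\cG\to[0,\infty)$ satisfy $Z(c)\le1$, and let $\delta>0$. There is an unbiased quantizer such that, for all $x\in\cG$,
\[
\ell(x)\ln2\le(3+\delta)c(x)+C_\delta,\quad v(x)\le(2+\delta)c(x)+\delta .
\]
The constant $C_\delta$ depends only on $\delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:kraft}.
\end{proof}

\begin{remark}[Relation to lossless coding]
If $\cG$ is finite and its points are moved far apart, then $Z(c)\to\sum_xe^{-c(x)}$. With $v=0$, part (a) becomes the classical inequality $\sum_x2^{-\ell(x)}\le1$. Nearby points share mass in \eqref{eq:Z}, and part (b) turns this overlap into a saving of bits without introducing bias. Applying the theorem to $\cG/\lambda$ gives any other exchange rate between bits and variance.
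\end{remark}

The quantizer in part (b) need not be computationally efficient. Algorithm~\ref{alg} is an explicit variant. It describes the current residual by signs of random projections, denoises the result, and stops at a random stage.

\begin{algorithm}[t]\small
\caption{Proximal stochastic quantizer with input $x$}\label{alg}
\begin{algorithmic}[1]
\State Share independent standard Gaussian vectors $g_{j,i}$ and an independent integer $J\ge0$ with $\Pr(J\ge j)=2^{-j}$. Set $x_{-1}=0$.
\For{$j=0,\dots,J$}
\State Write $2^j(x-x_{j-1})=t_je_j$ with $t_j\ge0$ and $\|e_j\|=1$.
\State Set $m_j=\lfloor\pi t_j^2/2\rfloor+1$.
\State Send $\epsilon_{j,i}=\mathrm{sgn}\ip{g_{j,i}}{e_j}$ for $1\le i\le m_j$, each followed by a bit indicating whether $i=m_j$.
\State Both sides set $y_j=x_{j-1}+2^{-j}m_j^{-1/2}\sum_{i\le m_j}\epsilon_{j,i}g_{j,i}$.
\State Both sides set $x_j=\arg\min_{x'}\{2^{j-1}\|y_j-x'\|^2+2c(x')\}$.
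\EndFor
\State \Return $\cQ(x)=x_0+\sum_{j=1}^J2^j(x_j-x_{j-1})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Efficient quantizer]\label{thm:fast}
Let $c:\R^d\to[0,\infty]$ be proper, closed and convex, with domain $\cG$ and $Z(c)\le1$. Algorithm~\ref{alg} is unbiased on $\cG$, and
\[
\ell(x)\le\pi\|x\|^2+202c(x)+507,\qquad v(x)\le32c(x)+80 .
\]
Each side performs two proximal evaluations on average, and $O(d)$ further operations per transmitted bit.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fast}.
\end{proof}

\subsection{Dependence on the gradient structure}

The Gaussian width and the Wills functional of $\cG$ are
\[
\omega(\cG)=\E\sup_{x\in\cG}\ip Gx,\qquad W(\cG)=\int\sup_{x\in\cG}\phi(y-x)\,dy .
\]
From now on, $r_0$ denotes a sufficiently large absolute constant.

\begin{lemma}\label{lem:width}
Let $\psi:\cG\to\R$ satisfy
\begin{equation}\label{eq:psi}
\E\sup_{x\in\cG}\{\ip Gx-\psi(x)\}\le0 .
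\end{equation}
For every $\lambda>0$, the function $c(x/\lambda)=\psi(x)/\lambda$ on $\cG/\lambda$ is nonnegative and has $Z(c)\le1$. Moreover, for every $a>0$ and $r\ge r_0$, there is an unbiased quantizer on $\cG$ with
\[
\E\ell(X)\le r-1,\qquad \E v(X)\le10a^2/r
\]
for every random input $X\in\cG$ such that $\E\psi(X)\le a$.
\end{lemma}
\begin{proof}
Keeping a single $x$ in \eqref{eq:psi} gives $\psi\ge0$. Put $h(y)=\sup_x\{\ip yx-c(x)\}$, so that $\E h(G)\le0$. For all $x$ and $y$,
\[
\ip Gx-\tfrac12\|x\|^2-c(x)\le h(y)+\tfrac12\|G-y\|^2 .
\]
The dual form of Talagrand's transportation inequality~\cite{BG} states that $\E\exp\inf_y\{h(y)+\|G-y\|^2/2\}\le\exp\E h(G)$. Hence
\begin{equation}\label{eq:Zexp}
Z(c)=\E\exp\sup_x\{\ip Gx-\tfrac12\|x\|^2-c(x)\}\le1,
\end{equation}
which is a form of Vitale's bound~\cite{Vitale}. Apply Theorem~\ref{thm:kraft}(b) with $\delta=0.05$ and scale back. For an absolute constant $C$,
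\begin{equation}\label{eq:scaled}
\ell\le4.41\psi/\lambda+C,\qquad v\le2.05\lambda\psi+0.05\lambda^2 .
\end{equation}
The choice $\lambda=4.5a/r$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor:set}
Let $\cG$ be a nonempty subset of the unit ball, and let $r\ge r_0$. Then
\begin{equation}\label{eq:set}
\frac{\omega(\cG)^2}{2r\ln2}-1\le V(\cG,r)\le\frac{10\,\omega(\cG)^2}{r}.
\end{equation}
With $\lambda_r=\inf\{\lambda>0:\ln W(\cG/\lambda)\le r\}$, we also have
\begin{equation}\label{eq:allrates}
\tfrac13V(\cG,5r)\le r\lambda_r^2\le2V(\cG,r).
\end{equation}
The two lower bounds on $V(\cG,r)$ hold for all $r>0$.
\end{corollary}
\begin{proof}
Write $V=V(\cG,r)$. Theorem~\ref{thm:kraft}(a), followed by Jensen's inequality in the identity \eqref{eq:Zexp}, gives
\[
r\ln2+\frac V{2\lambda^2}\ge\ln W(\cG/\lambda)\ge\frac{\omega(\cG)}\lambda-\frac1{2\lambda^2}.
\]
Optimizing over $\lambda$ gives the lower bound in \eqref{eq:set}. The upper bound is Lemma~\ref{lem:width} with $\psi\equiv\omega(\cG)$. If $\lambda<\lambda_r$, the first inequality above gives $V\ge2(1-\ln2)r\lambda^2\ge r\lambda^2/2$. If $\ln W(\cG/\lambda)\le r$, then $c\equiv r$ has $Z(c)\le1$ on $\cG/\lambda$. Thus \eqref{eq:scaled} holds with $\psi\equiv\lambda r$, and $V(\cG,5r)\le3r\lambda^2$.
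\end{proof}

\begin{remark}[Impact of structure]
Suppose that the normalized gradients lie in $\cG$ and that their norms are sent separately. The analysis in \cite{Liu} uses an unbiased quantizer only through $\alpha=1+V/K$, where $V$ is its relative variance. By \eqref{eq:set}, the best possible value is
\[
\alpha\asymp1+\omega(\cG)^2/(rK).
\]
The bounds \eqref{eq:allrates} remain informative at high resolution, where $V\ll1$.
\end{remark}

\begin{remark}[Variable length is necessary]
Let $\cG$ be the standard basis and let $X$ be uniform on it. Given $U$, a message of probability $p$ has $\|\E[X\mid M,U]\|^2\le1/(dp)$. If there are at most $2^r$ messages, then $1=\E\ip X{\cQ(X)}$ and the Cauchy--Schwarz inequality give $1+\sup v\ge d2^{-r}$. With $r\ge r_0$ bits on average, \eqref{eq:set} gives $V\le20(\ln d)/r$.
\end{remark}

\subsection{Minimum number of communication rounds}

\begin{assumption}[Regular losses]\label{as:loss}
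Each $f(\cdot;z)$ is twice differentiable, with $\mu\mathbf I\preceq\nabla^2f(\w;z)\preceq L\mathbf I$ for constants $0<\mu\le L$. The Hessian is Lipschitz in $\w$ uniformly in $z$, and $\sup_z\|\nabla f(0;z)\|<\infty$.
\end{assumption}

This holds for $\ell_2$-regularized linear, logistic and softmax regression on bounded data. Let $\w_*$ minimize $F$, and let $H=\nabla^2F(\w_*)$. For $z\sim P_k$, define
\begin{gather*}
X_k=H^{-1/2}\big(\nabla f(\w_*;z)-\nabla F_k(\w_*)\big),\\
\sigma_k^2=\E\|X_k\|^2,\qquad \omega_k=\sup\E\ip{X_k}G .
\end{gather*}
The supremum is over all couplings of $X_k$ and $G$, so $\omega_k$ is a Gaussian width of the gradient distribution. Let $\mathcal U_\eta(P)$ be the set of tasks $P'$ with each $P'_k$ within total variation distance $\eta$ of $P_k$.

\begin{theorem}[Rounds versus bits]\label{thm:rounds}
Fix $d$, $K$, a loss satisfying Assumption~\ref{as:loss}, and rates $r_k>0$.

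(a) For every task $P$, every $\eta>0$, and every sequence of stateless schemes having these rates on $\mathcal U_\eta(P)$,
\begin{multline*}
\liminf_{N\to\infty}\ \sup_{P'\in\mathcal U_\eta(P)}N\gap_N(P')\\
\ge\frac1{2K^2}\sum_{k=1}^K\max\Big\{\sigma_k^2,\frac{\omega_k^2}{2r_k\ln2}\Big\}.
\end{multline*}

(b) If all $r_k\ge r_0$, there is one sequence of stateless schemes that, for large $N$, has these rates on every task and satisfies
\[
N\gap_N(P)\le\frac1{2K^2}\sum_{k=1}^K\Big(\sigma_k^2+\frac{10\,\omega_k^2}{r_k}\Big)+o(1).
\]
The $o(1)$ term is uniform in $P$, but depends on $f$, $d$, $K$ and the rates.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:lower} and~\ref{app:upper}.
\end{proof}

The neighborhood in (a) excludes schemes that simply output a known $\w_*$. The quantities $\sigma_k$ and $\omega_k$ are continuous in $P$ (Appendix~\ref{app:upper}). Therefore, as $\eta\to0$, the two parts determine the local minimax gap within the factor $1+20\ln2<15$.

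\begin{remark}[The law of rounds]
In this sense, reaching a small gap $\epsilon$ takes
\[
N_\epsilon\asymp\frac1{K^2\epsilon}\sum_k\sigma_k^2\Big(1+\frac{r_k^*}{r_k}\Big),\qquad r_k^*=\frac{\omega_k^2}{\sigma_k^2},
\]
rounds when the $\sigma_k$ are positive. This is the hyperbolic shape fitted in \cite{Liu}, with bits in place of levels and with explicit coefficients. The critical rate $r_k^*$ cannot be read from the gradient covariance. The uniform distributions on the unit sphere and on the signed basis vectors have the same covariance, but their critical rates are of order $d$ and $\ln(2d)$, respectively.
\end{remark}

\section{Training time minimization}\label{sec:time}

\subsection{Problem formulation}

The gap decays as $1/N$, so we minimize the limit of $T\cdot\gap_N$ over the scheme, the rates and the bandwidths. Dividing this limit by $\epsilon$ gives the leading term of the time needed for accuracy $\epsilon$. Let $\tau=\max_k\tau_k$, and let $b^*$ solve
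\[
\text{(P1)}\qquad\min_{b_k\ge0,\ \sum_kb_k=B_0}\ \sum_{k=1}^K\frac{\omega_k^2}{R_k(b_k)},
\]
with $0/0=0$. This problem is convex, since the reciprocal of a positive concave function is convex. Set
\[
\Theta=\frac1{K^2}\sum_{k=1}^K\Big(\tau\sigma_k^2+\frac{\omega_k^2}{R_k(b_k^*)}\Big).
\]

\subsection{Joint bit and bandwidth allocation}

\begin{theorem}[Training time]\label{thm:time}
Let Assumption~\ref{as:loss} hold, fix a task $P$, and let $T$ be given by \eqref{eq:time}.

(a) For all fixed positive rates and bandwidths, all $\eta>0$, and all schemes as in Theorem~\ref{thm:rounds}(a),
\[
\liminf_{N\to\infty}\ \sup_{P'\in\mathcal U_\eta(P)}T\gap_N(P')\ge\Theta/5 .
\]

(b) Suppose that $\tau R_k(B_0/(2K))\ge r_0$ for all $k$. With
\[
b_k=\tfrac12(b_k^*+B_0/K),\qquad r_k=\tau R_k(b_k),
\]
the schemes of Theorem~\ref{thm:rounds}(b) satisfy
\[
\lim_{\eta\to0}\limsup_{N\to\infty}\ \sup_{P'\in\mathcal U_\eta(P)}T\gap_N(P')\le20\Theta .
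\]
\end{theorem}
\begin{proof}
Since $T_d\ge\tau$ and $T_d\ge r_k/R_k(b_k)$,
\[
T_d\max\Big\{\sigma_k^2,\frac{\omega_k^2}{2r_k\ln2}\Big\}\ge\frac{\tau\sigma_k^2+\omega_k^2/R_k(b_k)}{1+2\ln2}.
\]
Sum over $k$, and use Theorem~\ref{thm:rounds}(a) and $2(1+2\ln2)<5$. This proves (a). In (b), we have $T_d=2\tau$ and $r_k\ge r_0$. Concavity gives $R_k(b_k)\ge R_k(b_k^*)/2$. Theorem~\ref{thm:rounds}(b) and the continuity of $\sigma_k$ and $\omega_k$ give the claim.
\end{proof}

\begin{remark}[Design rule]
Each device uploads for as long as the slowest device computes. The task enters the allocation only through the numbers $\omega_k$. For linear rates $R_k(b)=\nu_kb$, the solution of (P1) is $b_k^*\propto\omega_k/\sqrt{\nu_k}$, with value $(\sum_k\omega_k/\sqrt{\nu_k})^2/B_0$.
\end{remark}

\begin{remark}[Random message lengths]
If power may be concentrated in time, charging average lengths costs at most a factor of two. Let the devices use the whole band in turn, with powers $p_kB_0/b_k$. Device $k$ then has rate $R_k(b_k)B_0/b_k$ and the same expected energy as before. The average round lasts at most $\tau+\sum_k(b_k/B_0)r_k/R_k(b_k)\le2T_d$.
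\end{remark}

\section{Evaluation for structured gradients}\label{sec:examples}

Table~\ref{tab} lists standard width estimates; see \cite{Vershynin} for the methods. By Corollary~\ref{cor:set}, each entry gives matching bounds on $1+V(\cG,r)$. For fixed $p$, the third row has no factor $\ln d$. Such a factor separates the fixed-length bounds of \cite{MT,ACMT} for this gradient class.

\begin{table}[t]
\caption{Squared widths. Here $x_{(1)}\ge\dots\ge x_{(d)}$ are the sorted magnitudes of a unit vector $x$.}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.47\columnwidth}l}
\hline
Gradient set $\cG$ & Order of $\omega(\cG)^2$\\\hline
Unit sphere & $d$\\
$s$-sparse unit vectors & $s\ln(2d/s)$\\
Unit $\ell_{p/(p-1)}$ ball, $p\ge2$ & $\min\{p,\ln 2d\}\,d^{2/p}$\\
Rank-$s$ $m\times n$ matrices of unit Frobenius norm & $s(m+n)$\\
Sign changes of $x$ & $\|x\|_1^2$\\
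Signed permutations of $x$ & $\big(\sum_ix_{(i)}\sqrt{\ln(2d/i)}\big)^2$\\\hline
\end{tabular}
\end{table}

The sparsity profile need not be known in advance. On the unit ball, take
\[
\psi(x)=1+\sum_{i=1}^dx_{(i)}\sqrt{8\ln(2d/i)} .
\]
To check \eqref{eq:psi}, put $A=d^{-1}\sum_ie^{G_i^2/8}$. Then $\E A=2/\sqrt3$, $\mathrm{Var}\,A\le0.1/d$, and $G_{(i)}^2\le8\ln(dA/i)$. By the rearrangement and Cauchy--Schwarz inequalities,
\[
\sup_{\|x\|\le1}\{\ip Gx-\psi(x)\}\le\sqrt{4d(A-2)_+}-1 .
\]
The right side has negative mean, because $\E(A-2)_+\le\mathrm{Var}\,A/(4(2-\E A))$.

The proximal map of $\psi$ is that of a sorted $\ell_1$ norm~\cite{SLOPE}, followed by a radial projection, and takes $O(d\ln d)$ operations. Run Algorithm~\ref{alg} at scale $\lambda$ as in Lemma~\ref{lem:width}. For every unit vector with $1/\psi(x)\le\lambda\le\psi(x)$, it has
\[
\ell(x)=O(\psi(x)/\lambda),\qquad 1+v(x)=O(\lambda\psi(x)).
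\]
By \eqref{eq:set} and the last row of Table~\ref{tab}, the product is optimal up to an absolute constant. This remains true against quantizers designed only for the signed permutations of $x$ and judged by their worst case on that set.

\section{Conclusion}\label{sec:conclusion}

A single Kraft-type inequality characterizes, up to constants, the bits and variance of unbiased variable-length quantizers with shared randomness. It identifies Gaussian width as the measure of gradient structure, and yields the asymptotic training time of stateless FEEL for each regular strongly convex task. The quantization results are nonasymptotic. Theorems~\ref{thm:rounds} and~\ref{thm:time} are not, and the pilot that learns the gradient distributions may be very long in high dimension. Finite-horizon versions, and versions for devices with limited private memory, are not addressed here.

\appendices

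\section{Proof of Theorem~\ref{thm:kraft}}\label{app:kraft}

\subsection{Necessity}

Fix $y\in\R^d$ and $x\in\cG$ with $\ell(x)$ and $v(x)$ finite. Unbiasedness gives $\E\|y-\cQ(x)\|^2=\|y-x\|^2+v(x)$. By Jensen's inequality,
\begin{align*}
2^{-\ell(x)}e^{-v(x)/2}\phi(y-x)&\le\E\big[2^{-|M|}\phi(y-\cQ(x))\big]\\
&\le\E\!\sum_{m\in\mathcal C(U)}\!2^{-|m|}\phi(y-\mathrm{dec}(m,U)).
\end{align*}
The last expression does not depend on $x$. Its integral over $y$ is at most one by the classical Kraft inequality. This proves (a).

\subsection{Two lemmas}

Suppose that $Z(c)\le1$. Normalizing the integrand of \eqref{eq:Z} gives a probability density $p$ with
\begin{equation}\label{eq:dom}
\phi(y-x')\le e^{c(x')}p(y)\qquad(x'\in\cG,\ y\in\R^d).
\end{equation}
Fix $\beta>1$ and an input $x\in\cG$. Define
\[
\Phi_s(g)=\sup_{u:\,x+u\in\cG}\Big\{\ip gu-\frac s2\|u\|^2-\beta c(x+u)\Big\}
\]
and $\Phi(s)=\E\Phi_s(G)$.

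\begin{lemma}\label{lem:pot}
For $s\ge1/\beta$, we have $-\beta c(x)\le\Phi(s)\le0$.
\end{lemma}
\begin{proof}
The choice $u=0$ gives the lower bound. Since $\Phi$ is nonincreasing, it remains to bound $\Phi(1/\beta)$. Let $\phi_\beta$ be the density of $\mathcal N(0,\beta^2\mathbf I)$. Convolving \eqref{eq:dom} with $\mathcal N(0,(\beta^2-1)\mathbf I)$ gives $\phi_\beta(y-x')\le e^{c(x')}\tilde p(y)$ for a probability density $\tilde p$. For $y=x+\beta g$,
\[
\ln\frac{\phi_\beta(y-x-u)}{\phi_\beta(y-x)}=\frac{\ip gu}\beta-\frac{\|u\|^2}{2\beta^2}.
\]
Hence $\Phi_{1/\beta}(g)\le\beta\ln\big(\tilde p(y)/\phi_\beta(y-x)\big)$. For $g=G$, this ratio has mean one. Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:debias}
Let $s_j=\beta^j$. Let $x_j=x+u_j$, $j\ge0$, be random vectors with
\[
S=\sum_{j\ge0}(s_{j+1}-s_j)\E\|u_j\|^2<\infty .
\]
Let $J$ be independent of them, with $\Pr(J\ge j)=1/s_j$. Then $\cQ=x_0+\sum_{j=1}^Js_j(x_j-x_{j-1})$ has $\E\cQ=x$ and $\E\|\cQ-x\|^2=S$.
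\end{lemma}
\begin{proof}
The sequence $a_j=s_j\mathbf 1\{J\ge j\}$ is a martingale with $a_0=1$ and $\E a_j^2=s_j$. It is eventually zero. Summation by parts gives $\cQ-x=\sum_{j\ge0}(a_j-a_{j+1})u_j$. The terms are centered and orthogonal, and their second moments sum to $S$. The series therefore also converges in $L^2$, and both claims follow.
\end{proof}

\subsection{Sufficiency}

We first describe an ideal experiment, and then encode it.

Let $s_j=\beta^j$ for $j\ge-1$. Put $\kappa_0=1$ and $\kappa_j=s_j^2-s_{j-1}^2$ for $j\ge1$. Draw independent observations $o_j\sim\mathcal N(x,\mathbf I/\kappa_j)$, and set
\[
y_j=s_j^{-2}\sum_{i=0}^j\kappa_io_i .
\]
Then $G_j=s_j(y_j-x)$ is standard Gaussian. Let $x_j$ minimize $\frac{s_j}2\|y_j-x'\|^2+\beta c(x')$ over $x'\in\cG$, up to an error $\delta_j>0$. To make this choice measurable, enumerate a countable dense subset of the graph of $c$ and take the first suitable point. The rule does not depend on $x$.

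The error $u_j=x_j-x$ attains $\Phi_{s_j}(G_j)$ up to $\delta_j$. Substituting it into the definition of $\Phi_{s_{j-1}}$ gives
\[
\tfrac12(s_j-s_{j-1})\|u_j\|^2\le\Phi_{s_{j-1}}(G_j)-\Phi_{s_j}(G_j)+\delta_j .
\]
After taking expectations, the right sides telescope. By Lemma~\ref{lem:pot} and $s_{j+1}-s_j=\beta(s_j-s_{j-1})$,
\begin{equation}\label{eq:S}
S\le2\beta^2c(x)+2\beta\sum_j\delta_j .
\end{equation}
Lemma~\ref{lem:debias} now gives an unbiased estimate of variance $S$. It depends only on $J$ and $(o_0,\dots,o_J)$.

Include $J$ in the shared randomness. Given $J$, let $\Pi_x$ be the law of $(o_0,\dots,o_J)$. Define a reference law $\Pi$ by drawing $o_0\sim p$ and then, successively, $o_j\sim\mathcal N(x_{j-1},\mathbf I/\kappa_j)$. This law does not depend on $x$. By \eqref{eq:dom} and the chain rule for relative entropy,
\begin{align*}
\E_JD(\Pi_x\|\Pi)&\le c(x)+\sum_{j\ge0}\frac{s_{j+1}^2-s_j^2}{2s_{j+1}}\E\|u_j\|^2\\
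&\le c(x)+S .
\end{align*}

We use the Poisson functional representation \cite[proof of Thm.~1]{LiElGamal} in the following form. Given a shared i.i.d.\ sequence with law $\Pi$, and a law $\Pi_x\ll\Pi$, an encoder can select an index $I\ge1$ such that the $I$-th term has law exactly $\Pi_x$ and
\[
\E\log_2I\le D(\Pi_x\|\Pi)/\ln2+2 .
\]
Send $I$ in the Elias delta code. For any $\delta'>0$, its length is at most
\[
\log_2I+2\log_2(1+\log_2I)+1\le(1+\delta')\log_2I+C'_{\delta'} .
\]
The decoder's output has the same law as in the ideal experiment. Thus it is unbiased, $v(x)=S$, and
\[
\ell(x)\ln2\le(1+\delta')(c(x)+S)+C''_{\delta'} .
\]
Choose $\beta-1$, $\delta'$ and $\sum_j\delta_j$ sufficiently small in terms of $\delta$. Then \eqref{eq:S} proves (b).\hfill$\square$

\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

Use the notation of Appendix~\ref{app:kraft} with $\beta=2$. For the analysis, run all stages of Algorithm~\ref{alg}, independently of $J$. Condition on the stages before $j$. The signs depend only on the components of the $g_{j,i}$ along $e_j$. Hence
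\[
m_j^{-1/2}\sum_i\epsilon_{j,i}g_{j,i}=A_je_j+G_j^\perp,
\]
where $G_j^\perp$ is standard Gaussian on $e_j^\perp$ and $A_j=m_j^{-1/2}\sum_i|\ip{g_{j,i}}{e_j}|$. The variable $A_j$ has mean $\sqrt{2m_j/\pi}$ and variance $1-2/\pi$. Since $t_j^2\le2m_j/\pi\le t_j^2+2/\pi$, we obtain $\E(A_j-t_j)^2\le1$.

Take an independent $\chi_j\sim\mathcal N(0,1)$, and put $G_j=G_j^\perp+\chi_je_j$ and $\zeta_j=A_j-t_j-\chi_j$. With $s=2^j$,
\[
s(y_j-x)=G_j+\zeta_je_j,\quad G_j\sim\mathcal N(0,\mathbf I),\quad\E\zeta_j^2\le2 .
\]
The error $u_j=x_j-x$ maximizes
\[
\ip{G_j+\zeta_je_j}u-\tfrac s2\|u\|^2-2c(x+u).
\]
By $|\zeta_j|\|u\|\le s\|u\|^2/2+\zeta_j^2/(2s)$, the maximum is at least $\Phi_{2s}(G_j)-\zeta_j^2/(2s)$. By $|\zeta_j|\|u\|\le s\|u\|^2/8+2\zeta_j^2/s$, it is at most $\Phi_{s/2}(G_j)-s\|u_j\|^2/8+2\zeta_j^2/s$. Therefore
\[
2^j\E\|u_j\|^2\le8\big(\Phi(2^{j-1})-\Phi(2^{j+1})\big)+40\cdot2^{-j}.
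\]
Summing over $j\ge0$ and using Lemma~\ref{lem:pot} gives $S\le32c(x)+80$. Lemma~\ref{lem:debias} proves unbiasedness and the variance bound.

Stage $j$ sends a self-delimiting string of $2m_j\le2+\pi4^j\|x-x_{j-1}\|^2$ bits, and is used with probability $2^{-j}$. Thus $\ell(x)\le4+\pi\|x\|^2+2\pi S$, which gives the length bound. The expected number of stages is $\E(J+1)=2$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:rounds}(a)}\label{app:lower}

Put $\Lambda_k=\max\{\sigma_k^2,\omega_k^2/(2r_k\ln2)\}$ and $\Lambda=\sum_k\Lambda_k$. We may assume that $\Lambda>0$. Fix $0<\delta<\min\{\eta,1/2\}$.

\subsection{A family of nearby tasks}

If $\Lambda_k=\sigma_k^2$, set $Y_k=X_k$. Otherwise, set $t_k=\omega_k/(2r_k\ln2)$. Choose a coupling of $X_k$ and $G$, and a finite partition of $\R^d$, such that $\bar G=\E[G\mid\text{cell of }G]$ satisfies $\E\ip{X_k}{\bar G}\ge(1-\delta)\omega_k$. This is possible because $\bar G$ can approximate $G$ in $L^2$. Set $Y_k=t_k\E[\bar G\mid X_k]$. Jensen's inequality gives
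\begin{equation}\label{eq:subg}
\E e^{\ip a{Y_k}}\le e^{t_k^2\|a\|^2/2}\qquad(a\in\R^d).
\end{equation}
In both cases, $Y_k$ is a bounded centered function of $z$, and $\E\ip{X_k}{Y_k}\ge(1-\delta)\Lambda_k$.

Define $dP_{k,\theta}=(1+\ip\theta{Y_k})\,dP_k$ for $\theta$ in a ball around zero on which all $|\ip\theta{Y_k}|\le\delta$. These tasks lie in $\mathcal U_\eta(P)$. Let $F_\theta$ be the resulting loss, with minimizer $\w_\theta$, and put $\xi(\theta)=H^{1/2}(\w_*-\w_\theta)$. By the implicit function theorem, $\xi$ is continuously differentiable, and its Jacobian at zero is $K^{-1}\sum_k\E X_kY_k^T$.

Choose $\rho>0$ small and then shrink the parameter ball, so that on it
\[
\operatorname{div}\xi\ge(1-2\delta)\Lambda/K,\qquad\|\xi\|\le\rho/2,
\]
and $\nabla^2F_\theta(\w)\succeq(1-\delta)H$ whenever $\|H^{1/2}(\w-\w_*)\|\le2\rho$. Let $\hat\xi$ be the projection of $H^{1/2}(\w_*-\hat\w)$ onto the ball of radius $\rho/2$. By convexity,
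\begin{align}
F_\theta(\hat\w)-\min F_\theta&\ge\tfrac{1-\delta}2\min\{\|H^{1/2}(\hat\w-\w_\theta)\|^2,\rho^2\}\notag\\
&\ge\tfrac{1-\delta}2\|\hat\xi-\xi(\theta)\|^2 .\label{eq:quad}
\end{align}

\subsection{Information in the messages}

Fix the shared randomness and the messages preceding a message $M$ of device $k$. Let $p_\theta(m)$ be the conditional law of $M$. Let $\bar y(m)$ be the conditional mean of $Y_k$ given $M=m$ when $\theta=0$. The sample is fresh and the device is stateless, so
\[
p_\theta(m)=p_0(m)\big(1+\ip\theta{\bar y(m)}\big).
\]
The score $\nabla_\theta\ln p_\theta(M)$ is bounded and conditionally centered. Its conditional second moment is at most
\[
(1-\delta)^{-1}\sum_mp_0(m)\|\bar y(m)\|^2 .
\]
If $Y_k=X_k$, the sum is at most $\sigma_k^2$. In the other case, Jensen's inequality and \eqref{eq:subg} give $p_0(m)e^{\ip a{\bar y(m)}}\le e^{t_k^2\|a\|^2/2}$ for all $a$. Hence $\|\bar y(m)\|^2\le2t_k^2\ln(1/p_0(m))$. The entropy of a prefix-free message is at most its expected length, so the sum is at most
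\[
2t_k^2\ln2\sum_mp_0(m)|m|\le\frac{2t_k^2\ln2}{1-\delta}\sum_mp_\theta(m)|m| .
\]
Scores of different messages are orthogonal, and $2t_k^2r_k\ln2=\Lambda_k$ in the second case. By the rate constraint, the score $\mathsf s_\theta$ of the whole transcript satisfies
\begin{equation}\label{eq:fisher}
\E_\theta\|\mathsf s_\theta\|^2\le(1-\delta)^{-2}N\Lambda .
\end{equation}

\subsection{The lower bound}

We use the van Trees argument~\cite{Gill}. Give $\theta$ a smooth prior density $\varpi$, compactly supported inside the parameter ball, with $I_\varpi=\int\|\nabla\varpi\|^2/\varpi<\infty$. Integration by parts in $\theta$, for each transcript, gives
\[
\E\ip{\hat\xi-\xi(\theta)}{\mathsf s_\theta+\nabla\ln\varpi(\theta)}=\E\operatorname{div}\xi(\theta).
\]
The two scores are orthogonal. The Cauchy--Schwarz inequality and \eqref{eq:fisher} yield
\[
\E\|\hat\xi-\xi(\theta)\|^2\ge\frac{(1-2\delta)^2\Lambda^2/K^2}{(1-\delta)^{-2}N\Lambda+I_\varpi}.
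\]
Combine this with \eqref{eq:quad}, let $N\to\infty$, and then let $\delta\to0$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:rounds}(b)}\label{app:upper}

Fix a small $\delta>0$. Constants in $O(\cdot)$ depend only on $f$, $d$, $K$ and the rates.

\subsection{Pilot phase}

The minimizer of every task has norm at most $\rho_0=\sup_z\|\nabla f(0;z)\|/\mu$. Let $\mathcal B$ be the ball of radius $\rho_0+1$, and set
\[
\Delta(z,z')=\sup_{\w\in\mathcal B}\sum_{i=1}^2\|\nabla^if(\w;z)-\nabla^if(\w;z')\| .
\]
By Assumption~\ref{as:loss} and the Arzel\`a--Ascoli theorem, $\mathcal Z$ is totally bounded under this pseudometric. Fix a finite $\delta$-net of $\mathcal Z$. Also fix a finite $\delta$-net, in total variation, of the distributions on that net.

For $\lceil\sqrt N\rceil$ rounds, each device sends the index of a net point within $\delta$ of its sample. The server rounds each empirical distribution to the second net. This gives a surrogate task $\hat P$, which has finitely many possible values. By Hoeffding's inequality, outside an event of probability $o(1/N)$ uniformly in $P$, every pair $P_k,\hat P_k$ has a coupling with
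\begin{equation}\label{eq:close}
\E\Delta(z,\hat z)=O(\delta).
\end{equation}
Condition on such a pilot outcome. Denote the surrogate's minimizer by $\bar\w$, and its other quantities by $\hat F_k$, $\hat H$, $\hat X_k$, $\hat\sigma_k$ and $\hat\omega_k$.

Strong convexity and the Lipschitz Hessians give $\|\bar\w-\w_*\|+\|\hat H-H\|=O(\delta)$. Since $\Delta$ is bounded, \eqref{eq:close} also gives $\E\|X_k-\hat X_k\|^2=O(\delta)$. By gluing couplings, $|\omega_k-\hat\omega_k|^2\le d\,\E\|X_k-\hat X_k\|^2$. Thus
\begin{equation}\label{eq:cont}
|\sigma_k-\hat\sigma_k|+|\omega_k-\hat\omega_k|=O(\sqrt\delta).
\end{equation}
Any two tasks within total variation distance $\delta$ satisfy \eqref{eq:close}, so this also proves the continuity of $\sigma_k$ and $\omega_k$.

Let $\mathcal D=\{\w:\|\hat H^{1/2}(\w-\bar\w)\|^2\le\delta\}$. For small $\delta$, we have $\w_*\in\mathcal D\subseteq\mathcal B$. On $\mathcal D$, the eigenvalues of $\hat H^{-1/2}\nabla^2F\hat H^{-1/2}$ lie within $\gamma=O(\sqrt\delta)$ of one.

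\subsection{Design of the quantizers}

At a model $\w\in\mathcal D$, device $k$ will quantize
\[
X_k(\w)=\hat H^{-1/2}\big(\nabla f(\w;z)-\nabla\hat F_k(\bar\w)\big).
\]
Under the coupling \eqref{eq:close},
\begin{equation}\label{eq:input}
\E\|X_k(\w)-\hat X_k\|^2=O(\delta).
\end{equation}
Let $\hat X_k$ take the values $x_i$ with probabilities $\pi_i>0$. Kantorovich duality states that
\[
\hat\omega_k=\inf_{(a_i)}\Big\{\sum_i\pi_ia_i+\E\max_i(\ip G{x_i}-a_i)\Big\}.
\]
Choose $(a_i)$ within $\sqrt\delta$ of the infimum, shifted so that the expectation is zero. On $\R^d$, define
\[
\psi_k(x)=\min_i\Big\{a_i+\frac{\|x-x_i\|^2}{2\sqrt\delta}\Big\}+\frac{d\sqrt\delta}2 .
\]
Then
\[
\sup_x\{\ip gx-\psi_k(x)\}=\max_i(\ip g{x_i}-a_i)+\tfrac{\sqrt\delta}2(\|g\|^2-d),
\]
so \eqref{eq:psi} holds. By \eqref{eq:input}, $\E\psi_k(X_k(\w))\le\hat\omega_k+O(\sqrt\delta)$ for all $\w\in\mathcal D$. For small $\delta$, Lemma~\ref{lem:width} therefore applies with $a=\hat\omega_k+\delta^{1/4}$. Call the resulting quantizer $\cQ_k$. It is determined by $\hat P$, and its expected length on these inputs is at most $r_k-1$.

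\subsection{Training phase}

Start from $\w_0=\bar\w$. In the remaining rounds $t=1,2,\dots$, let $\w_t$ be the projection onto $\mathcal D$, in the norm $\|\hat H^{1/2}\cdot\|$, of
\[
\w_{t-1}-\frac1{tK}\hat H^{-1/2}\sum_{k=1}^K\cQ_k\big(X_k(\w_{t-1})\big).
\]
Each quantization uses independent randomness, and the output is the last iterate. Since $\sum_k\nabla\hat F_k(\bar\w)=0$, the average of the decoded vectors has conditional mean $\hat H^{-1/2}\nabla F(\w_{t-1})$. By \eqref{eq:cont}, \eqref{eq:input} and Lemma~\ref{lem:width}, its conditional variance is at most
\[
\Gamma=\frac1{K^2}\sum_k\Big(\sigma_k^2+\frac{10\,\omega_k^2}{r_k}\Big)+O(\delta^{1/4}).
\]
Let $E_t=\E\|\hat H^{1/2}(\w_t-\w_*)\|^2$. The projection is nonexpansive, so the Hessian bounds on $\mathcal D$ give
\[
t^2E_t\le(t-1+\gamma)^2E_{t-1}+\Gamma,\qquad E_0\le\delta .
\]
For $t\ge2$, we have $(t-1+\gamma)^2/(t-1)\le t-1+3\gamma$. Induction yields
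\[
E_t\le\frac{\Gamma+\delta}{(1-3\gamma)t}.
\]
The gap is at most $(1+\gamma)E_t/2$, where $t=N-\lceil\sqrt N\rceil$.

On the exceptional pilot event, the iterates still lie in $\mathcal B$, so the gap is bounded. The expected message lengths are also bounded in terms of $\delta$, because there are finitely many designs and each $\psi_k$ is bounded on bounded sets. This event therefore contributes $o(1/N)$ to the gap and $o(1)$ to the expected total length. The pilot uses $o(N)$ bits. Hence, for $N$ above a threshold that depends on $\delta$ but not on $P$, the rates are met and
\[
N\gap_N(P)\le\frac1{2K^2}\sum_k\Big(\sigma_k^2+\frac{10\,\omega_k^2}{r_k}\Big)+O(\delta^{1/4}).
\]
Letting $\delta$ tend to zero sufficiently slowly with $N$ completes the proof.\hfill$\square$

\end{document}
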